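# A Penalized Estimator that Attains the Exact Minimax Error for Sparse Compressive Recovery with Poisson and Poisson–Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a non-negative signal of dimension $m$ and intensity $I$, with $s$ significant coefficients in an orthonormal basis, from $N$ flux-preserving Bernoulli measurements. For Poisson noise, Rajwade and Gurumoorthy give a squared relative error of order $s(\log m)^2/I$ for estimators based on the square-root transform, and the best earlier bounds are of order $s\log m/I$. We allow Gaussian read noise of any variance on top of the Poisson noise, and construct a convex penalized estimator that knows neither $I$ nor $s$. Its error is $O(s\log(em/s)/(\eta I))$, where $\eta$ is the fraction of Fisher information that survives the read noise. No lower bound on the flux per measurement is needed. For $s=o(m)$ we identify the leading constant as $4$ and prove matching lower bounds for all estimators. At low flux, $\eta$ undergoes two phase transitions, and the minimax error is polynomially smaller than the noise variance suggests. We also show that the pivotal square-root estimator is inconsistent in this regime.

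**Keywords:** Compressed sensing, Poisson–Gaussian noise, Minimax error, Sorted $\ell_1$ penalty, Fisher information

## 1. Introduction

Compressed sensing (CS) recovers a signal $x=\Psi\theta\in\mathbb R^m$ from $N\ll m$ linear measurements when its coefficient vector $\theta$ in an orthonormal basis $\Psi$ is sparse. For Gaussian matrices and Gaussian noise the best possible error is known down to its constant [9]. It is attained by SLOPE [8], which is least squares with a sorted $\ell_1$ penalty.

Optical systems count photons. Their sensing matrices are non-negative and cannot deliver more light than they receive. The standard model [2] is

$$\Phi=\frac1{2N}\,(B+\mathbf 1_{N\times m}),\tag{1}$$

where $B$ has independent uniform $\pm1$ entries. Error bounds for Poisson CS appear in [1]–[7]. Our starting point is the work of Rajwade and Gurumoorthy [1] on two estimators, VST-1 and VST-2, built on the square-root variance stabilization transform. Their main results [1, Theorems 3 and 6] state that

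$$\|\theta^*-\theta\|_2^2/I^2\le C\,s(\log m)^2/I\tag{2}$$

for exactly sparse $\theta$ and known intensity $I=\|x\|_1$. They leave lower bounds and Poisson–Gaussian noise as open problems.

**Problem statement:** For an unknown $x\succeq0$ we observe $\Phi$ and the readings

$$z_i=y_i+w_i,\qquad y_i\sim\mathrm{Poisson}(\Phi^i\Psi\theta),\qquad w_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,N.\tag{3}$$

Here $\Phi^i$ is the $i$th row of $\Phi$, and all $y_i,w_i$ are independent given $\Phi$. The read noise level $\sigma\ge0$ is known, and $\sigma=0$ is the model of [1]. Probabilities refer to both the matrix and the noise.

**Contributions:**

1. We give a convex estimator with squared relative error $O(s\log(em/s)/I_e)$, where the effective intensity $I_e$ is defined in Eqn. 4 and equals $I$ when $\sigma=0$. The bound holds in every basis, at every flux per measurement and for every $\sigma$. It has exponential tails and covers compressible signals (Theorem 6).
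2. We show that the minimax error is $(4+o(1))\,s\log(m/s)/I_e$ under the conditions of Corollary 8, and that our estimator comes arbitrarily close to this constant.
3. We determine $I_e$ at low flux and find two phase transitions in $\sigma$ (Proposition 9).
4. We show that VST-2 fails at low flux for every value of its regularization parameter (Proposition 10). A different estimator is therefore necessary.

Sec. 2 presents the estimator and its guarantees, with a comparison to earlier work in Sec. 2.4. Sec. 3 works out three regimes and Sec. 4 concludes. All proofs are in the supplemental material at the end. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $m,\ N,\ s$ | Signal dimension, number of measurements, sparsity |
| $b_i,\ \Psi_j$ | Row $i$ of $B$, column $j$ of $\Psi$ |
| $I,\ f$ | Intensity $\lVert x\rVert_1$, normalized signal $x/I$ |
| $\lambda$ | Mean flux per measurement, $I/(2N)$ |
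| $\mu_i$ | $\Phi^ix=\lambda(1+\langle b_i,f\rangle)\in[0,2\lambda]$ |
| $\eta,\ I_e$ | Detector efficiency, effective intensity |
| $n$ | $\min\{N,I_e\}$ |
| $\chi$ | $\lVert f\rVert_2\le1$ if $\sigma>0$, and $0$ if $\sigma=0$ |

Table 1: Main notation.

## 2. Theory

Write $E_\mu$ for expectation over a single reading $z=y+w$ with $y\sim\mathrm{Poisson}(\mu)$. Define

$$T_\mu(z)\triangleq E_\mu[y\mid z],\qquad \eta(\mu)\triangleq\frac{\mathrm{Var}_\mu(T_\mu)}{\mu},\qquad I_e\triangleq\eta(\lambda)\,I.\tag{4}$$

The Fisher information of a reading is $\eta(\mu)/\mu$, against $1/\mu$ for an ideal counter. For $\sigma=0$ we have $T_\mu(z)=z$ and $\eta=1$.

Our estimator transforms each reading into an estimate of its photon count. It makes no attempt to stabilize the variance, because the unequal variances average out over the random rows of $\Phi$.

### 2.1. The Estimator

Fix an accuracy parameter $\varepsilon\in(0,1/100]$. Throughout, $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. The estimator uses a large constant $A$ and a small constant $\delta\le\varepsilon$, also depending only on $\varepsilon$. We call it PCT, for photon-count transform.

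**Step 1 (flux estimate).** Set aside the last $N_0=\lceil\varepsilon N\rceil$ readings, let $\bar z$ be their mean, and put $N_1=N-N_0$. If $\sigma=0$ or $\max\{\bar z,\sigma^2\}\ge\delta^2$, let $\ell=\bar z$. Otherwise let

$$\ell=\sup\Big\{\mu>0:\ \sum_{i>N_1}T_\mu(z_i)\ge N_0\mu\Big\}.\tag{5}$$

If $\ell$ is not positive and finite, return $\theta^*=0$.

**Step 2 (transform).** There are two modes.

- *Counting mode*, used if $\sigma>0$ and $\ell+\sigma^2\le1/\varepsilon$: put $\gamma=\eta(\ell)$ and $T^0=T_\ell$.
- *Linear mode*, used otherwise: put $\gamma=\ell/(\ell+\sigma^2)$ and $T^0(z)=\ell+\gamma(z-\ell)$.

Let $v=\gamma\ell$, $M=A(1+\ell)$ and $T=\min\{T^0,M\}$. Define $h(u)=E_uT$ on $[0,4\ell]$, and continue $h$ to $\mathbb R$ along its tangents at the endpoints. Let $H$ be an antiderivative of $h$.

**Step 3 (penalized fit).** Let $K$ be the largest integer in $[1,m]$ with $K\log(Am/K)\le\delta N\min\{1,v\}$, or $K=1$ if there is none. For $\beta=(\beta_0,\dots,\beta_m)$ define

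$$\|\beta\|_\omega=\sum_{j=1}^m\omega_j|\beta|_{(j)},\qquad \omega_j=\sqrt{2\log\frac{Am}{\min\{j,K\}}},$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(m)}$ are the sorted magnitudes of $\beta_1,\dots,\beta_m$. With $X_i=(1,\Psi^Tb_i)$, compute

$$\mathrm{PCT}:\quad\beta^*\in\operatorname*{argmin}_{\beta\in\mathbb R^{m+1}}\ \sum_{i\le N_1}\big[H(\langle X_i,\beta\rangle)-T(z_i)\langle X_i,\beta\rangle\big]+\rho\sqrt{N_1v}\,\|\beta\|_\omega,\tag{6}$$

and return $\theta^*=2N(\beta_1^*,\dots,\beta_m^*)$.

By Lemma 2 below, $H$ is strongly convex. Hence Eqn. 6 is an unconstrained convex program that attains its minimum.

### 2.2. Theoretical Guarantees: Preliminaries

We use the Hoeffding, Bernstein and bounded-differences inequalities, together with the following standard facts [13].

**Fact F1:** If $Z$ is a linear combination of independent uniform signs with $EZ^2=1$, then $EZ^4\le3$, $Ee^{Z^2/4}\le\sqrt2$, and $E|Z|^p\le p^{p/2}$ for $p\ge2$. ■

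This applies to $|\langle X_i,u\rangle|$ for every unit vector $u$, since a random sign on the first coordinate does not change its law.

**Fact F2:** If $y\sim\mathrm{Poisson}(\mu)$, then $P(|y-\mu|\ge a)\le2\exp(-a^2/(2\mu+2a))$ for $a>0$. ■

**Fact F3** (symmetrization and contraction)**:** Let $\varphi$ be $L$-Lipschitz, $G(u)=\sum_i\varphi(\langle X_i,u\rangle)$, and let $\epsilon_i$ be independent uniform signs. For a bounded set $\mathcal U$,
$$E\sup_{u\in\mathcal U}\,(EG(u)-G(u))\le2L\,E\sup_{u\in\mathcal U}\sum_i\epsilon_i\langle X_i,u\rangle.\quad■$$

### 2.3. Theoretical Guarantees for the Estimator

#### 2.3.1. Analysis of a single reading

The first lemma is used in both the upper and the lower bound. Its estimates are uniform over all fluxes and read noise levels.

**Lemma 1:** Let $D_\mu(z)=T_\mu(z+1)-T_\mu(z)$. For all $\mu>0$ and $\sigma\ge0$:

(a) $0\le D_\mu\le1$ and $\eta(\mu)=E_\mu D_\mu$. As $\mu$ grows, $\eta(\mu)$ is non-decreasing, while $\eta(\mu)/\mu$ and $T_\mu(z)/\mu$ are non-increasing.

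(b) $\dfrac{\mu}{\mu+\sigma^2}\le\eta(\mu)\le\dfrac{\mu}{\mu+(\sigma^2-1/2)_+}$.

(c) $\log E_\mu e^{\tau(T_\mu-\mu)}\le(1+2\varepsilon)\,\mu\,\eta(\mu)\,\tau^2/2$ whenever $|\tau|\le c$. ■

**Lemma 2:** For $A$ large enough and every $\ell>0$:

(a) $(1-\varepsilon)\eta(\ell)\le\gamma\le\eta(\ell)$.

(b) For all real $u$, $h'(u)\ge\gamma\max\{c,\ 1-\varepsilon-C|u/\ell-1|\}$. In linear mode, $h'(u)\ge(1-\varepsilon)\gamma$.

(c) For $u\in[0,4\ell]$, $\mathrm{Var}_uT\le v(1+C|u/\ell-1|)$. In linear mode, $\mathrm{Var}_uT\le\gamma^2(u+\sigma^2)$.

(d) For $u\in[0,4\ell]$ and $p\ge2$, $E_u|T-h(u)|^p\le(Cp)^{p/2}\,v\,(1+v)^{p/2-1}$. ■

#### 2.3.2. Analysis of PCT

**Lemma 3:** With probability at least $1-Ce^{-cn}$, we have $|\ell/\lambda-1|\le\delta$. ■

Fix $1\le s\le m$ and $t>0$, and let $S$ index the $s$ largest entries of $\theta$ in magnitude. For a sufficiently small $c_0=c_0(\varepsilon)$, assume

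$$\Gamma^2\triangleq s\log(em/s)+t\le c_0\min\{N,I_e\}.\tag{7}$$

The next two lemmas are conditional on a value of $\ell$ as in Lemma 3. The first is a restricted strong convexity statement in the sense of [12]. The second controls the gradient of the loss.

**Lemma 4:** Fix a constant $C_2$, and let $c_0$ be small enough in terms of $\varepsilon$ and $C_2$. With probability at least $1-2e^{-cN}$, every $\Delta$ with $\|\Delta\|_\omega\le C_2\Gamma\|\Delta\|_2$ satisfies

$$Q(\Delta)\triangleq\sum_{i\le N_1}\big[h(\mu_i+\langle X_i,\Delta\rangle)-h(\mu_i)\big]\langle X_i,\Delta\rangle\ \ge\ N_1\gamma\|\Delta\|_2^2\,\max\Big\{c,\ 1-3\varepsilon-C\chi-C\frac{\|\Delta\|_2}{\ell}\Big\}.\quad■$$

**Lemma 5:** Define
$$g=(N_1v)^{-1/2}\sum_{i\le N_1}(T(z_i)-h(\mu_i))X_i,\qquad \Omega(\Delta)=\sum_{j=1}^{m-s}\omega_{s+j}|\Delta_{S^c}|_{(j)},$$
where $S^c=\{1,\dots,m\}\setminus S$. There is a constant $C_1=C_1(\varepsilon)$ with the following property. If

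$$1+4\varepsilon+C_1\chi\le\rho\le2+C_1,\tag{8}$$

then with probability at least $1-2e^{-t}$, every $\Delta$ satisfies
$$\langle g,\Delta\rangle\le C\sqrt{s+t}\,\|\Delta\|_2+(\rho-\varepsilon)\,\Omega(\Delta).\quad■$$

These lemmas lead to the main theorem.

**Theorem 6:** Let $\Psi$ be any orthonormal basis, $x=\Psi\theta$ any non-negative signal, and $\sigma\ge0$. Under Eqns. 7 and 8, with probability at least $1-3e^{-t}$, the PCT estimate satisfies

$$\frac{\|\theta^*-\theta\|_2}{I}\le2\rho\,(1+15\varepsilon+C\chi)\sqrt{\frac{s\log(m/s)}{I_e}}+C\sqrt{\frac{s+t}{I_e}}+\frac2\varepsilon\,\frac{\|\theta-\theta_S\|_1}{I\sqrt s}.$$

In particular, $\rho=2+C_1$ is admissible for every signal, and for $s$-sparse $\theta$ it gives
$$\frac{\|\theta^*-\theta\|_2^2}{I^2}\le C\,\frac{s\log(em/s)+t}{I_e}.\quad■$$

#### 2.3.3. The matching lower bound

Let $\mathcal F$ be the set of non-negative signals of intensity $I$ with $s$-sparse $\theta$. When $\sigma>0$, we also require $\|x\|_2^2\le I^2/\log N$, so that the light is not concentrated on very few pixels. Let $L_s$ be the largest $\ell_\infty$ norm of a sum of at most $s$ distinct non-constant columns of $\Psi$. This is a variant of the localization quantity of [3], and $L_s\le\sqrt s$ in every basis.

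**Theorem 7:** Consider a sequence of problems with $N,s\to\infty$, $N\le m$, $s=o(m)$ and arbitrary $\sigma\ge0$. Assume one of the following.

(i) The first column of $\Psi$ is constant and $I_e\ge4m^2L_s^2\log(m/s)$.

(ii) $\Psi$ is the pixel basis, $s/\log N\to\infty$ and $I_e\ge4s^2\log(m/s)$.

Then for every $\alpha>0$,

$$\inf_{\hat\theta}\ \sup_{x\in\mathcal F}\ P\Big(\frac{\|\hat\theta-\theta\|_2^2}{I^2}\ge(4-\alpha)\frac{s\log(m/s)}{I_e}\Big)\to1,\tag{9}$$

even if $\hat\theta$ knows $I$ and $s$.

(iii) For the one-dimensional Haar basis with $s/\log m\to\infty$, Eqn. 9 holds with $\log(m'/s)$ in place of $\log(m/s)$. Here $m'\le m$ is any power of two with $m'/s\to\infty$ and $I_e\ge2m'^2\log(m'/s)$. ■

**Corollary 8:** In case (i) or (ii), suppose also that $s\log(m/s)=o(N)$. Then, in probability, the minimax squared relative error over $\mathcal F$ is

$$(4+o(1))\,\frac{s\log(m/s)}{\eta(\lambda)\,I}.$$

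Precisely, Eqn. 9 holds, and PCT with $\rho=1+5\varepsilon$ has squared relative error at most $4(1+50\varepsilon)s\log(m/s)/I_e$ with probability tending to one, uniformly over $\mathcal F$. ■

#### 2.3.4. The low-flux regime

**Proposition 9:** Let $\lambda\to0$ and $1/(2\sigma^2)=r\log(1/\lambda)$ for a fixed $r>0$. Then $\eta(\lambda)=\lambda^{d(r)+o(1)}$, where

$$d(r)=\begin{cases}1-2r,&0<r\le1/3,\\ (1-r)^2/(4r),&1/3\le r\le1,\\ 0,&r\ge1.\end{cases}$$

For $r>1$ we have $\eta(\lambda)\to1$. ■

The estimator VST-2 of [1] minimizes $\sum_i(\sqrt{y_i}-\sqrt{u_i})^2(2\sqrt{u_i}+\sqrt{y_i})+\rho\|\theta\|_1$, where $u=\Phi\Psi\theta$, subject to $\Psi\theta\succeq0$ and $\|\Psi\theta\|_1=I$.

**Proposition 10:** Let $\sigma=0$, let $\Psi$ be the Haar basis, and let $x=Ie_1$, so that $s=1+\log_2m$. Suppose $m\to\infty$, $\log m=o(N)$ and $I=o(N)$. For any choice of $\rho\ge0$, even a data-dependent one, the VST-2 estimate $\hat\theta$ satisfies $\|\hat\theta-\theta\|_2/I\to1$ in probability. ■

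### 2.4. Discussion and Comparisons with Previous Work

1. *Comparison with VST-1 and VST-2:* For $\sigma=0$, Theorem 6 replaces $(\log m)^2$ in Eqn. 2 by $\log(em/s)$, removes the constraint $\|x\|_1=I$, and covers compressible signals. The parameter $\rho$ is a constant, so the signal-independent tuning that motivated VST-2 is retained.

2. *The range of validity of Eqn. 2:* No lower bound on the flux is imposed in [1, Theorem 6]. Take $m=N^2$ and $I=\sqrt N$ in Proposition 10. The right side of Eqn. 2 tends to zero while the error of VST-2 tends to one, so that bound cannot hold with a uniform constant. On the same example, PCT has squared relative error $O(\log^2N/\sqrt N)$.

3. *The best earlier Poisson bounds:* Jiang, Raskutti and Willett [3] prove a lower bound of order $s\log(m/s)/I$ at high intensity. They obtain an upper bound of order $s\log m/I$ for an intractable estimator. Li and Raskutti [4] reach that rate, and its $\ell_q$-ball analogue, with the LASSO when $I$ is known and $I>2N\log m$. Both use matrices whose entries are bounded away from zero. The bounds of Hunt et al. [5] use data-dependent weights and also carry $\log m$. Our results close the logarithmic gap and identify the constant for the matrix in Eqn. 1.

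4. *Read noise:* The closest earlier result is due to Bohra et al. [7]. Theorem 4 of its arXiv version assumes $\Phi x\succeq1$ and bounds the squared relative error by a $\sigma$-dependent multiple of $N(1/I+N\sigma^2/I^2)$. Theorem 6 and Lemma 1(b) replace the leading $N$ by $s\log(em/s)$ and drop the flux condition. At low flux even that improved expression is polynomially too large (Sec. 3). We know of no earlier minimax characterization for this noise model.

5. *Sorted $\ell_1$ penalties:* The penalty is from [8]. Su and Candès [9] proved its exact minimaxity for Gaussian designs and noise, and we follow their in-probability formulation. The cone argument follows Bellec, Lecué and Tsybakov [10], and order-optimal bounds for Lipschitz losses appear in [11]. In our problem the noise depends on the design, and almost every reading may contain no photon.

6. *Other borrowed ideas:* The ratio $\eta$ is the noise coefficient of Chao, Ward and Ober [14]. The advantage of likelihood-based counting over summing the readings is studied for photometry in [15]. Using the exact mean $h$ of a transform goes back to Mäkitalo and Foi [16], and the loss in Eqn. 6 is a matching loss in the sense of [17]. The monotonicity of $T_\mu(z)/\mu$ is the convexity result of [18]. The proof of Lemma 1(b) adapts the argument behind Stam's inequality [19]. The exponent calculation in Proposition 9 parallels those for sparse normal mixtures [20], and the block prior in Theorem 7 is classical [21].

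7. *Scope:* Theorem 6 concerns a fixed signal and a random matrix, whereas [1] conditions on a restricted eigenvalue property. The condition on $I_e$ in Eqn. 7 excludes only cases where the bound would be of constant order. For $\sigma>0$, the upper bound with constant $4$ needs $\|x\|_2=o(I)$. This is automatic in the one-dimensional DCT basis, where $\|f\|_2^2\le2s/m$. Below the intensities in Theorem 7, non-negativity can make smaller errors possible, and we claim no optimality there. The constants that depend on $\varepsilon$ have not been optimized.

## 3. Worked Examples

We evaluate Corollary 8 in three regimes. All statements here are analytical.

### 3.1. An ideal counter

For $\sigma=0$ the minimax error is $(4+o(1))s\log(m/s)/I$. In the pixel basis this includes sequences with $I=o(N)$, for which most measurements are zero.

### 3.2. High flux or large read noise

If $\lambda+\sigma^2\to\infty$, Lemma 1(b) gives $\eta(\lambda)\sim\lambda/(\lambda+\sigma^2)$. The minimax error is then

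$$(4+o(1))\,s\log(m/s)\Big(\frac1I+\frac{2N\sigma^2}{I^2}\Big).\tag{10}$$

Once $N$ exceeds $I/\sigma^2$, the minimax error grows in proportion to the number of measurements.

### 3.3. Low flux and small read noise

Take the pixel basis with $m=N^2$, $I=\sqrt N$, $s=\lceil\log^2N\rceil$, and $\sigma$ as in Proposition 9. The expression in Eqn. 10 diverges for every $r$, which suggests that recovery is impossible. However, $I_e=N^{(1-d(r))/2+o(1)}$, so Corollary 8 applies. The minimax error is $N^{-r+o(1)}$ for $r\le1/3$ and falls to $N^{-1/2+o(1)}$ at $r=1$. For $r>1$ it agrees with that of an ideal counter, including the constant.

## 4. Conclusion

The error of sparse recovery with Bernoulli masks depends on the flux and the read noise through the single quantity $I_e$. One convex estimator attains the optimal order without knowing the intensity or the sparsity, and approaches the optimal constant $4$. Open problems include (1) structured matrices such as subsampled Hadamard masks, (2) unknown read noise, and (3) the exact constant when $N$ is only a fixed multiple of $s\log(m/s)$.

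## Supplemental Material

The constants are chosen in the order $A$, $\delta$, $c_0$. Those in Lemmas 1 and 2 do not depend on $\delta$ or $c_0$. We take $A\ge6e/\varepsilon$.

### S1. Proof of Lemma 1

For $\sigma=0$ we have $D_\mu=\eta=1$, and the left side of (c) is $\mu(e^\tau-1-\tau)$. All claims follow.

Let $\sigma>0$. In this proof write $T=T_\mu$ and $D=D_\mu$. Let $p_0$ be the density of $z$, and put $p_k(z)=p_0(z-k)$. Shifting the index in the Poisson sum gives $T=\mu p_1/p_0$ and $\partial_\mu p_k=p_{k+1}-p_k$. Hence, for $F$ of at most exponential growth,

$$\partial_\mu\log p_0=\frac{T-\mu}{\mu},\qquad E_\mu[TF]=\mu E_\mu F(z+1),\qquad\partial_\mu E_\mu F=E_\mu[F(z+1)-F(z)].\tag{11}$$

These identities also hold for $\sigma=0$.

The posterior of $y$ is proportional to $(\mu^k/k!)e^{(2zk-k^2)/(2\sigma^2)}$, so it increases stochastically with $z$. Thus $D\ge0$.

*A pointwise bound on $D$.* Put $\kappa=e^{1/\sigma^2}-1$ and $\Lambda(w)=e^{(2w-1)/(2\sigma^2)}$. If $\phi$ is the density of $w$, then $\Lambda(w)\phi(w)=\phi(w-1)$ and $\Lambda(w)^2\phi(w)=(1+\kappa)\phi(w-2)$. Conditionally on $z$, the variables $U=y/\mu$ and $V=\Lambda(w)$ therefore satisfy

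$$EU=EV=\frac{p_1}{p_0},\qquad EUV=\frac{p_2}{p_0},\qquad EU^2=\frac{p_2}{p_0}+\frac{p_1}{\mu p_0},\qquad EV^2=(1+\kappa)\frac{p_2}{p_0}.$$

Let $a=p_1/(\mu p_0)$, and evaluate $T$ and $D$ at $z-1$. Then $aT=p_2/p_0$ and $aD=(p_1/p_0)^2-p_2/p_0$. This gives
$$\mathrm{Cov}(U,V)=-aD,\qquad\mathrm{Var}\,U=a(1-D),\qquad\mathrm{Var}\,V=a(\kappa T-D).$$
The Cauchy–Schwarz inequality reads $D^2\le(1-D)(\kappa T-D)$, which simplifies to

$$D\le\frac{T}{T+1/\kappa}\le1.\tag{12}$$

In particular, $T$ grows at most linearly.

*Part (a).* Taking $F=T$ in the second identity of Eqn. 11 gives $\eta=E_\mu D$. Also $\partial_\mu(p_1/p_0)=-aD\le0$. Next let $J=\eta/\mu=\int p_1^2/p_0-1$. Since $\int p_1^2/p_0=\int p_2^2/p_1$,

$$J'=\int\Big(\frac{2p_1p_2}{p_0}-\frac{p_1^2}{p_0}-\frac{p_1^3}{p_0^2}\Big)=-\int p_1\Big(\frac{p_1}{p_0}-\frac{p_2}{p_1}\Big)^2=-\frac{E_\mu D^2}{\mu^2}.$$

As $0\le E_\mu D^2\le\eta$, we get $-J/\mu\le J'\le0$. So $J$ is non-increasing and $\mu J$ is non-decreasing.

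*Part (b).* Eqn. 12 and Jensen's inequality give

$$\eta(\mu)\le\mu/(\mu+1/\kappa),\tag{13}$$

and $1/\kappa\ge(\sigma^2-1/2)_+$. For the lower bound, $\mu^2=\mathrm{Cov}(T,z)^2\le\mu\eta\,(\mu+\sigma^2)$.

*Part (c).* Let $\psi(\tau)=\log E_\mu e^{\tau T}$, and let $\tilde E$ be expectation under the law tilted by $e^{\tau T}$. By Eqn. 11, $\psi'=\tilde ET=\mu\tilde Ee^{\tau D}$. Hence
$$\psi'\le\mu e^{|\tau|},\qquad|\psi'-\mu|\le\mu|\tau|e^{|\tau|}\tilde ED.$$

If $\mu+\sigma^2>1/\varepsilon$, then Eqn. 12, Jensen's inequality and (b) give
$$\tilde ED\le\frac{\psi'}{\psi'+1/\kappa}\le\frac{e^{|\tau|}\mu}{\mu+\sigma^2-1/2}\le e^{|\tau|}(1+\varepsilon)\eta.$$

Otherwise $\mu\le\eta/\varepsilon\le1/\varepsilon$ by (b). Jensen's inequality gives $E_\mu e^{\tau T}\ge e^{-|\tau|\mu}$ and $E_\mu e^{|\tau|T}\le E_\mu e^{|\tau|y}\le1+C\mu|\tau|$ for $|\tau|\le1$. So
$$\tilde ED\le e^{|\tau|\mu}(\eta+C\mu|\tau|)\le(1+C|\tau|)\eta.$$

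In both cases $|\psi'-\mu|\le(1+2\varepsilon)\mu\eta|\tau|$ for $|\tau|\le c$. Integrating proves (c). ■

### S2. Proof of Lemma 2

Part (a) follows from Lemma 1(b). Put $h_0(u)=E_uT^0$, and let $u\in[0,4\ell]$. In both modes $h_0(\ell)=\ell$, $0\le h_0'\le1$ and $0\le h_0(u)\le4\ell$. Clipping does not increase variance. It suffices to prove (b) on $[0,4\ell]$, because outside this interval $h'$ equals its value at the nearer endpoint.

*Counting mode.* Here $\ell\le\gamma/\varepsilon$ and $\ell,\sigma^2\le1/\varepsilon$. By Eqn. 11, $h_0'(u)=E_uD_\ell$ and $|h_0''|\le1$. Therefore

$$|h_0'(u)-\gamma|\le|u-\ell|\le C\gamma|u/\ell-1|.\tag{14}$$

For a uniform lower bound on $h_0'$, consider the posterior odds of $y\ge1$,
$$O(z)=\sum_{k\ge1}\frac{\ell^k}{k!}e^{(2zk-k^2)/(2\sigma^2)}.$$
We have $\ell\le O(1/2)\le e^\ell-1$ and $O(0)\le e^{-\varepsilon/2}O(1/2)$. Each term of $T_\ell(z)=\sum_{k\ge1}P(y\ge k\mid z)$ increases with $z$. So for $z\in[-1/2,0]$,

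$$D_\ell(z)\ge T_\ell(1/2)-T_\ell(0)\ge\frac{O(1/2)-O(0)}{(1+O(1/2))(1+O(0))}\ge c\ell.$$

Since $P(-1/2\le w\le0)\ge c$, this gives $h_0'(0)\ge c\ell$. Eqn. 14 gives $\gamma\le h_0'(0)+\ell$, so $h_0'(0)\ge c\gamma$. Keeping only the event $y=0$, we get $h_0'(u)\ge e^{-u}h_0'(0)\ge c\gamma$.

By Eqn. 11 and Markov's inequality, for $A$ large enough,
$$h'(u)\ge h_0'(u)-P_u(T_\ell>M-1)\ge h_0'(u)-\frac{4\ell}{A-1}\ge(1-\varepsilon)h_0'(u).$$
This proves (b).

The function $u\mapsto E_u(T_\ell-\ell)^2$ equals $v$ at $u=\ell$. Its derivative $E_u[D_\ell^2+2D_\ell(T_\ell-\ell)]$ is at most $h_0'(u)+10\ell\le C\gamma$ in absolute value. Thus

$$E_u(T_\ell-\ell)^2\le v(1+C|u/\ell-1|),\tag{15}$$

which gives (c). Part (d) follows because $0\le T\le M\le C$.

*Linear mode.* Here $\mathrm{Var}_uT^0=\gamma^2(u+\sigma^2)=v+\gamma^2(u-\ell)\le4v$, which gives (c). By Eqn. 11 and Chebyshev's inequality, $h'(u)\ge\gamma P_u(T^0\le M-1)\ge(1-\varepsilon)\gamma$ for large $A$. This gives (b).

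For (d), observe that $|T-h_0(u)|\le U+\gamma|w|$ with $U=\min\{\gamma|y-u|,M\}$. The Gaussian variable $\gamma w$ has variance at most $v$.

- If $\ell<1$, then $U\le2A$ and $EU^2\le4v$, so $EU^p\le C^pv$.
- If $\ell\ge1$, then $\gamma M\le2Av$. Fact F2 gives $P(U\ge a)\le2e^{-ca^2/v}$ for all $a>0$, so $EU^p\le(Cpv)^{p/2}$.

Centering at $h(u)$ in place of $h_0(u)$ costs a factor of at most $2^p$. ■

### S3. Proof of Lemma 3

*The sample mean.* Apply Hoeffding's inequality to the $\mu_i$, Fact F2 to $\sum y_i$ given the matrix, and the Gaussian tail bound to $\sum w_i$. This gives

$$P(|\bar z-\lambda|>a)\le6\exp\Big(-\frac{cNa^2}{\lambda^2+\lambda+a+\sigma^2}\Big).\tag{16}$$

Suppose that $\sigma=0$, or $\sigma^2\ge\delta^2$, or $\lambda\ge\delta^2/2$. Then $\eta(\lambda)\le C\lambda/(\lambda+\sigma^2)$. For $\sigma^2\ge\delta^2$ this follows from Eqn. 13 and $1/\kappa\ge c\sigma^2$. In the remaining cases $\lambda/(\lambda+\sigma^2)\ge1/3$. Hence $|\bar z-\lambda|\le\delta\lambda$ except with probability $6e^{-cn}$.

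*The estimate in Eqn. 5.* Suppose $0<\sigma^2<\delta^2$ and $\lambda\le2\delta^2$. Let $\mu=(1\pm\delta)\lambda$. Then $\mu+\sigma^2\le5\delta^2$, so $\lambda\le10\delta^2\eta(\mu)$ by Lemma 1(b).

The map $u\mapsto E_uT_\mu$ has value $\mu$ and slope $\eta(\mu)$ at $u=\mu$, and its second derivative is bounded by one. Since $E\mu_i=\lambda$ and $E(\mu_i-\mu)^2\le2\lambda^2$,

$$\big|ET_\mu(z_i)-\mu-\eta(\mu)(\lambda-\mu)\big|\le\lambda^2\le\tfrac12\delta\lambda\eta(\mu).\tag{17}$$

Next we bound moments. Since $D_\mu\le1$, we have $T_\mu(z)\le y+T_\mu(w)$, and so $(T_\mu(z)-2)_+\le(y-1)_++(T_\mu(w)-1)_+$. For $u\le2\lambda$ and integers $p\ge2$, we have $E_u(y-1)_+^p\le Cp!\lambda^2$. By Jensen's inequality,
$$E(T_\mu(w)-1)_+^p\le e^\mu E_\mu(T_\mu-1)_+^p\le e^\mu E_\mu(y-1)_+^p\le Cp!\lambda^2.$$
Combining these with Eqn. 15 for $\ell=\mu$ gives $E|T_\mu(z_i)-\mu|^p\le C^pp!\,\lambda\eta(\mu)$.

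By Bernstein's inequality, the average of the $T_\mu(z_i)$ lies within $\delta\lambda\eta(\mu)/4$ of its mean, except with probability $2e^{-cN\lambda\eta(\mu)}\le2e^{-cn}$. By Eqn. 17, the inequality in Eqn. 5 then holds at $(1-\delta)\lambda$ and fails at $(1+\delta)\lambda$. As $T_\mu(z)/\mu$ is non-increasing in $\mu$, the supremum lies between these two values.

*The choice between the two.* A choice arises only if $0<\sigma^2<\delta^2$. If $\lambda<\delta^2/2$, Eqn. 16 with $a=\delta^2/2$ shows that Eqn. 5 is used, except with probability $6e^{-cN}$. If $\lambda>2\delta^2$, an accurate $\bar z$ exceeds $\delta^2$ and is used. In between, both estimates are accurate. ■

From now on we condition on $|\ell/\lambda-1|\le\delta$. The first $N_1$ rows and readings remain independent and identically distributed. Eqn. 7 ensures $N_1\ge(1-2\varepsilon)N$. By Lemmas 1(a) and 2(a),

$$\mu_i\in[0,4\ell],\qquad|\mu_i/\ell-1|\le2\delta+2|\langle b_i,f\rangle|,\qquad N_1v\ge(1-5\varepsilon)I_e/2.\tag{18}$$

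In particular $\hat n\triangleq N\min\{1,v\}\ge n/4$, and $K\ge s$ when $c_0$ is small.

### S4. Proof of Lemma 4

Let $\mathcal U=\{u:\|u\|_2=1,\ \|u\|_\omega\le C_2\Gamma\}$ and $L^2=2/\varepsilon$, and put
$$G(u)=N_1^{-1}\sum_i\min\{\langle X_i,u\rangle^2,L^2\}.$$
Fact F1 and the inequality $(a-L^2)_+\le a^2/(4L^2)$ give $EG(u)\ge1-3\varepsilon/8$.

Let $g'=N_1^{-1/2}\sum_i\epsilon_iX_i$ and $Y=m^{-1}\sum_{j\ge1}e^{g_j'^2/4}$. Then $Y\ge1$, $EY\le\sqrt2$, and
$$|g'|_{(j)}^2\le4\log(Ym/j)\le\omega_j^2(2+2\log Y).$$
Hence $E\sup_{\mathcal U}\langle g',u\rangle\le1+2C_2\Gamma$. Fact F3 gives
$$E\sup_{\mathcal U}(EG-G)\le4L(1+2C_2\Gamma)/\sqrt{N_1}\le\varepsilon/4.$$

The bounded-differences and Hoeffding inequalities now show that, except with probability $2e^{-cN}$,
$$\inf_{\mathcal U}G\ge1-\varepsilon,\qquad N_1^{-1}\sum_i|\mu_i/\ell-1|\le3\delta+2\|f\|_2.$$

Write $\Delta=Ru$ with $u\in\mathcal U$. Since $h$ is increasing, the $i$th term of $Q(\Delta)$ is at least
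$$R^2\min\{\langle X_i,u\rangle^2,L^2\}\inf_{|a|\le LR}h'(\mu_i+a).$$
By Lemma 2(b), the ratio $Q(\Delta)/(N_1\gamma R^2)$ is at least $c$. In linear mode it is at least $(1-\varepsilon)^2$. In counting mode, where $\chi=\|f\|_2$, it is at least
$$(1-\varepsilon)^2-CL^2(3\delta+2\chi+LR/\ell).$$
Choosing $\delta$ with $3CL^2\delta\le\varepsilon$ completes the proof. ■

### S5. Proof of Lemma 5

*One direction.* For a unit vector $u$, let $Z=(T(z_1)-h(\mu_1))\langle X_1,u\rangle$. It has mean zero. Conditioning on $b_1$, Lemma 2(d) and Fact F1 give
$$E|Z|^p\le C^pp!\,v(1+v)^{p/2-1}.$$
Expand the exponential and use $(1+v)/(N_1v)\le4/\hat n$. For $\tau^2\le4\delta\hat n$ and small $\delta$, this yields

$$\log Ee^{\tau\langle g,u\rangle}\le\frac{\tau^2}2\Big(\frac{EZ^2}v+C\sqrt\delta\Big)\le\frac{\tau^2}2\Big(\frac{EZ^2}v+\varepsilon\Big).\tag{19}$$

We always have $EZ^2\le Cv$. If $u_0=0$, we claim that $EZ^2\le v(1+\varepsilon+C_1\chi)$.

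- In counting mode this follows from Lemma 2(c), Eqn. 18 and the bound $E|\langle b_1,f\rangle|\langle X_1,u\rangle^2\le\sqrt3\|f\|_2$. This step defines $C_1$.
- In linear mode, the symmetry $b_1\mapsto-b_1$ gives $E\langle b_1,f\rangle\langle X_1,u\rangle^2=0$. So $EZ^2\le\gamma^2(\lambda+\sigma^2)\le(1+2\delta)v$.

Put $\nu=1+2\varepsilon+C_1\chi$. Chernoff's bound gives $P(\langle g,u\rangle>\sqrt{2\nu a})\le e^{-a}$ whenever $u_0=0$ and $a\le2\delta\hat n$.

*All small sets of coordinates.* For each $V\subset\{1,\dots,m\}$ of size $k\le K$, take an $\varepsilon$-net of the unit sphere of $\mathbb R^V$ with at most $(3/\varepsilon)^k$ points. The maximum of $\langle g,u\rangle$ over the net is at least $(1-\varepsilon^2/2)\|g_V\|_2$.

Apply the tail bound with $a=k\log(Am/k)+t\le2\delta\hat n$. The total failure probability is at most $\sum_k(3e/(\varepsilon A))^ke^{-t}\le e^{-t}$. By Eqn. 8, $\sqrt\nu/(1-\varepsilon^2/2)\le\rho-2\varepsilon$. So for all such $V$,

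$$\|g_V\|_2^2\le(\rho-2\varepsilon)^2\big(2k\log(Am/k)+2t\big).\tag{20}$$

Similarly, Eqn. 19 and a $1/2$-net give $\|g_{\{0\}\cup S}\|_2\le C\sqrt{s+t}$, except with probability $e^{-t}$.

*Comparison with the weights.* Let $k$ be the largest index at most $\min\{K,m-s\}$ with $|g_{S^c}|_{(k)}>(\rho-\varepsilon)\omega_{s+k}$, or $k=0$ if there is none. Let $V$ index the $k$ largest entries of $g_{S^c}$. For $k\ge1$, Eqn. 20 and $k\log(1+s/k)\le s$ give

$$(\rho-\varepsilon)^2k\omega_{s+k}^2\le\|g_V\|_2^2\le(\rho-2\varepsilon)^2(k\omega_{s+k}^2+2s+2t).$$

Hence both $k\omega_{s+k}^2$ and $\|g_V\|_2^2$ are at most $C(s+t)$.

If $K<m-s$, the maximality of $K$ gives $K\omega_{s+K}^2=2K\log(Am/K)>\delta\hat n$. This exceeds $C(s+t)$ for small $c_0$, so $k<K$. The weights are constant from index $K$ onward. In every case, therefore, $|g_{S^c}|_{(j)}\le(\rho-\varepsilon)\omega_{s+j}$ for all $j>k$.

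The rearrangement inequality now gives
$$\langle g,\Delta\rangle\le\big(\|g_{\{0\}\cup S}\|_2+\|g_V\|_2\big)\|\Delta\|_2+(\rho-\varepsilon)\Omega(\Delta).\quad■$$

### S6. Proof of Theorem 6

The events of Lemmas 3–5 hold together with probability at least $1-2e^{-t}-Ce^{-cn}$. By Eqn. 7 this is at least $1-3e^{-t}$.

Let $\beta=(I,\theta)/(2N)$, so that $\mu_i=\langle X_i,\beta\rangle$. Put
$$\Delta=\beta^*-\beta,\qquad R=\|\Delta\|_2,\qquad\zeta=\|\beta_{S^c}\|_1/\sqrt s,\qquad W^2=\sum_{j\le s}\omega_j^2\le2s\log(Aem/s).$$
Then $\|\theta^*-\theta\|_2/I\le R/\lambda$. If $R\le2\zeta/\varepsilon$, the last term of the theorem already bounds the error. So assume $R>2\zeta/\varepsilon$.

First-order optimality in Eqn. 6 gives

$$Q(\Delta)/\sqrt{N_1v}\le\langle g,\Delta\rangle+\rho\,(\|\beta\|_\omega-\|\beta+\Delta\|_\omega).$$

The sorted norm is the maximum over all assignments of weights to coordinates. To bound $\|\beta+\Delta\|_\omega$ from below, assign the first $s$ weights to $S$ in the order of $|\beta_j|$, and the rest to $S^c$ in the order of $|\Delta_j|$. Since $\omega_s\le W/\sqrt s$, this gives
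$$\|\beta\|_\omega-\|\beta+\Delta\|_\omega\le WR-\Omega(\Delta)+2W\zeta\le(1+\varepsilon)WR-\Omega(\Delta).$$

With Lemma 5 we obtain

$$Q(\Delta)/\sqrt{N_1v}+\varepsilon\,\Omega(\Delta)\le W'R,\qquad W'\triangleq(1+\varepsilon)\rho W+C\sqrt{s+t}\le C\Gamma.\tag{21}$$

As $Q\ge0$, it follows that $\|\Delta\|_\omega\le WR+\Omega(\Delta)\le C_2\Gamma R$ for a constant $C_2=C_2(\varepsilon)$. Lemma 4 therefore applies, and Eqn. 21 becomes

$$\frac R\ell\,\max\Big\{c,\ 1-3\varepsilon-C\chi-\frac{CR}\ell\Big\}\le\frac{W'}{\sqrt{N_1v}}.$$

The first entry of the maximum gives $R/\ell\le C\Gamma/\sqrt{I_e}\le C\sqrt{c_0}$. For small $c_0$, the term $CR/\ell$ is thus at most $\varepsilon$. The reciprocal of the maximum is then at most $1+8\varepsilon+C\chi$. By Eqn. 18,

$$\frac R\lambda\le\frac{(1+\varepsilon)(1+8\varepsilon+C\chi)}{\sqrt{1-5\varepsilon}}\,W'\sqrt{\frac2{I_e}}.$$

Finally, $W'\le(1+\varepsilon)\rho\sqrt{2s\log(m/s)}+C\sqrt{s+t}$, and $(1+\varepsilon)^2(1+8\varepsilon)/\sqrt{1-5\varepsilon}\le1+15\varepsilon$. ■

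### S7. Proofs of Theorem 7 and Corollary 8

Fix $\alpha\in(0,1)$, and set $m'=m$ in cases (i) and (ii). Let
$$q=\lfloor m'/(2s)\rfloor,\qquad a^2=4(1-\alpha)\log q/I_e.$$

*The prior.* Take $k$ disjoint blocks of $q$ columns of $\Psi$. Choose an index $j_l$ uniformly and independently from each block $l$, and set $f=f_0+a\sum_{l\le k}\Psi_{j_l}$. The three cases are as follows.

- (i) Use non-constant columns, $k=s-1$ and $f_0=\mathbf 1/m$. Since $aL_s\le1/m$, we have $0\preceq f\preceq2/m$.
- (ii) Let $s_0=\lceil\sqrt{s\log N}\rceil$ and $k=s-s_0$. Note that $a\le1/s$. Let $f_0$ spread the mass $1-ka$ evenly over $s_0$ pixels outside the blocks. Then $\|f\|_2^2\le2/s_0$.
- (iii) Let $f_0$ be uniform on the first $m'$ pixels, and let $k=s-1-\log_2m$. Use the finest-scale wavelets supported on these pixels. Since $a/\sqrt2\le1/m'$, we have $0\preceq f\preceq2/m'$.

In each case $f$ sums to one and is $s$-sparse in $\Psi$, and $k\sim s$. Moreover $\|f\|_2^2=\|f_0\|_2^2+ka^2=o(1/\log N)$. Hence $If\in\mathcal F$ eventually.

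*One block.* Choose $\varepsilon$ with $(1+2\varepsilon)(1+\varepsilon)^3(1-\alpha)\le1-\alpha/2$, and then a small $\delta$. Fix a block $l$ and the indices in the other blocks, and put $f'=f-a\Psi_{j_l}$. Call an index $j$ in block $l$ *regular* if

$$\max_i|\langle b_i,f'\rangle|\le\delta,\qquad\max_ia|\langle b_i,\Psi_j\rangle|\le\delta,\qquad\sum_i\langle b_i,\Psi_j\rangle^2\le(1+\varepsilon)N.$$

By the Hoeffding and Chebyshev inequalities, each $j$ is regular with probability $1-o(1)$, uniformly.

Fix the matrix and a regular $j$. For $t\in[0,1]$, let $P_{j,t}$ be the law of the readings with means
$$\mu_i(t)=\lambda(1+\langle b_i,f'+ta\Psi_j\rangle).$$
The law $P_0=P_{j,0}$ does not depend on $j$. By Eqn. 11, the score with respect to $t$ is
$$Z_t=\sum_i\frac{\lambda a\langle b_i,\Psi_j\rangle}{\mu_i(t)}\big(T_{\mu_i(t)}(z_i)-\mu_i(t)\big).$$
Its coefficients are at most $2\delta$ in magnitude. Lemma 1(a) gives $\eta(\mu_i(t))/\mu_i(t)\le(1+\varepsilon)\eta(\lambda)/\lambda$. So Lemma 1(c) yields, for $0\le\tau\le2$,
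$$\log E_{j,t}e^{\tau Z_t}\le\tau^2V,\qquad V\triangleq(1+2\varepsilon)(1+\varepsilon)^2a^2I_e/4.$$

The laws $P_{j,t}$ are mutually equivalent. For an event $\mathcal E$ of positive probability, put $G(t)=-\log P_{j,t}(\mathcal E)$. Jensen's inequality gives
$$-G'(t)=E_{j,t}[Z_t\mid\mathcal E]\le G(t)/\tau+\tau V.$$
With $\tau=1+\varepsilon-t$, this says $(G/\tau)'\ge-V$. Integrating over $[0,1]$,

$$P_{j,1}(\mathcal E)^{1+1/\varepsilon}\le e^{(1+\varepsilon)V}P_0(\mathcal E)\le q^{1-\alpha/2}P_0(\mathcal E).\tag{22}$$

Let $\hat u$ be the restriction of $\hat\theta/(aI)$ to block $l$, and let $\mathcal E_j=\{\|\hat u-e_j\|_2\le1-\alpha\}$. On $\mathcal E_j$ we have $\hat u_j\ge\alpha$ and $\|\hat u\|_2\le2$. So at most $4/\alpha^2$ of these events hold at once. By Eqn. 22 and Jensen's inequality,

$$\Big(\frac1q\sum_{j\ \mathrm{regular}}P_{j,1}(\mathcal E_j)\Big)^{1+1/\varepsilon}\le\frac4{\alpha^2}\,q^{-\alpha/2}\to0.$$

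Under the prior, $\mathcal E_{j_l}$ therefore has probability $o(1)$, uniformly in $l$ and in the estimator.

*All blocks.* By Markov's inequality, with probability tending to one, $\mathcal E_{j_l}$ fails in at least $(1-\alpha)k$ blocks. Then
$$\frac{\|\hat\theta-\theta\|_2^2}{I^2}\ge(1-\alpha)^3ka^2=(4-o(1))(1-\alpha)^4\,\frac{s\log(m'/s)}{I_e}.$$
Since $\alpha$ is arbitrary, Theorem 7 follows. ■

*Corollary 8.* Both (i) and (ii) imply $s\log(m/s)=o(I_e)$. In case (i) this uses $L_s\ge m^{-1/2}$. Also $\chi\to0$ uniformly on $\mathcal F$. Apply Theorem 6 with $t=s$ and $\rho=1+5\varepsilon$, and use $(1+5\varepsilon)^2(1+15\varepsilon)^2<1+50\varepsilon$. ■

### S8. Proof of Proposition 9

By Lemma 1(a), $\eta(\lambda)=E_\lambda T_\lambda(z+1)-\lambda$ and $T_\lambda(1+w)\le T_\lambda(z+1)\le y+T_\lambda(1+w)$. Hence
$$ET_\lambda(1+w)-\lambda\le\eta(\lambda)\le ET_\lambda(1+w).$$

With $\Lambda$ as in S1, we have $T_\lambda(z)=\lambda E[\Lambda(w)\mid z]\le\lambda\Lambda(z)$. Also $T_\lambda(1+w)\le1+T_\lambda(w)$ and $ET_\lambda(w)\le\lambda$. In the other direction, the posterior odds of $y\ge1$ are at least $\lambda\Lambda$, so $T_\lambda\ge\lambda\Lambda/(1+\lambda\Lambda)$. Therefore
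$$\Xi/2-\lambda\le\eta(\lambda)\le\Xi+\lambda,\qquad\Xi\triangleq E\min\{1,\lambda\Lambda(1+w)\}.$$

The substitution $w=\sigma\xi\sqrt{2\log(1/\lambda)}$ gives
$$\Xi=\sqrt{\frac{\log(1/\lambda)}\pi}\int\lambda^{\,\xi^2+(1-r-2\sqrt r\,\xi)_+}\,d\xi.$$
The exponent is convex in $\xi$. Its minimizer is $\sqrt r$ for $r\le1/3$, is $(1-r)/(2\sqrt r)$ for $1/3\le r\le1$, and is $0$ for $r\ge1$. The minimum equals $d(r)$, so Laplace's method gives $\Xi=\lambda^{d(r)+o(1)}$. Since $d(r)<1$, the terms $\pm\lambda$ are negligible.

For $r>1$, $\lambda\Lambda(1+w)\to\infty$ in probability. The lower bound on $T_\lambda$ then gives $\eta(\lambda)\to1$. ■

### S9. Proof of Proposition 10

Up to an additive constant, the VST-2 loss is $\sum_i(2u_i^{3/2}-3u_i\sqrt{y_i})$. Let $\hat f=\Psi\hat\theta/I$ and $\bar f=\mathbf 1/m$. The constraints fix the first Haar coefficient, so the flat signal $I\bar f$ has the smallest penalty among feasible signals. The loss at $I\hat f$ is therefore at most the loss at $I\bar f$. Using $0\le u_i\le2\lambda$ and $\sqrt{y_i}\le y_i$, we get

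$$\frac1N\sum_i\Big[(1+\langle b_i,\hat f\rangle)^{3/2}-(1+\langle b_i,\bar f\rangle)^{3/2}\Big]\le\frac3{N\sqrt\lambda}\sum_iy_i.\tag{23}$$

The right side has mean $3\sqrt\lambda\to0$.

Let $\xi$ be the largest magnitude of an entry of $N^{-1}\sum_ib_i$ or of $N^{-1}B^TB-\mathrm{Id}$. Since $\log m=o(N)$, Hoeffding's inequality gives $\xi\to0$ in probability. For $|a|\le1$,
$$1+\tfrac32a+\tfrac14a^2\le(1+a)^{3/2}\le1+\tfrac32a+\tfrac12a^2.$$
As $\|\hat f\|_1=\|\bar f\|_1=1$, the left side of Eqn. 23 is at least $\|\hat f\|_2^2/4-1/(2m)-4\xi$. Thus $\|\hat f\|_2\to0$, and $\|\hat\theta-\theta\|_2/I=\|\hat f-e_1\|_2\to1$ in probability. ■
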